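# The Limits of Greedy Multipoint Quantization: The Worst-Case Exponent and Gaussian Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the greedy algorithm for multipoint quantization, which approximates a weight vector in $\mathbb R^d$ by adding scaled $b$-bit vectors one at a time. Liu, Ye, Zhou and Liu proved that its error decays like $e^{-cn}$ in the number $n$ of points, with $c$ unspecified. For the symmetric $b$-bit grid, with $b\ge2$ and $d\ge4^b$, we show that the best worst-case exponent is $c=\Theta(b/\log d)$. A single explicit vector attains this rate for all $n$. For fixed $b$, refitting the coefficients by least squares does not improve the order of the exponent during the first $\sqrt d/4$ steps.

We also show that no dimension-free exponential rate holds on typical inputs. For fixed $b$ and i.i.d. Gaussian or Laplace weights, with high probability, the algorithm needs $\Omega(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ points to reach relative error $\varepsilon$, for all small $\varepsilon$ down to a negative power of $d$. Scales fixed in advance need only $O(\log\frac1\varepsilon)$ points.

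## 1 Introduction

Post-training quantization replaces the weights of a trained network by low-bit numbers. Some channels need more precision than others, but common hardware favors a single bit width. *Multipoint quantization* (Liu et al. 2021) resolves this by writing a sensitive weight vector as a linear combination of $n$ low-bit vectors, called points. Memory and computation grow in proportion to $n$, so the cost of accuracy depends on how fast the error falls with $n$.

Liu et al. choose the points greedily. Their Theorem 1, proved for $b=2$, bounds the error by $O(e^{-cn}+\eta)$, where $\eta$ bounds the spacing of a grid search for each scale. The constant $c$ is not quantified. Since a point carries $b$ bits per weight, one might hope for $c\approx b\log2$, at least for bell-shaped weights.

In this paper, we determine how far that theorem can be improved. For $d\ge4^b$, the optimal worst-case exponent has order $b/\log d$. The greedy algorithm can therefore need $\Theta(b^{-1}\log d\cdot\log\frac1\varepsilon)$ points, although an ordinary digit expansion always succeeds with $O(b^{-1}(\log d+\log\frac1\varepsilon))$. The lower bound uses a small block of weights whose shape is restored by every greedy step. We place many such blocks at separated scales, so that each step makes progress on only one.

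We then show that the decay is slower than exponential on Gaussian and Laplace weights in high dimension. The mechanism is different. Clipping keeps moving coordinates from the tail of the distribution down to every smaller scale, and the algorithm must keep returning to each of those scales.

Finally, we examine two natural remedies, refitting the coefficients and excluding outliers. Neither gives a dimension-free exponential rate.

## 2 Related Works

Guo et al. (2017) proved the bound $(1-1/d)^n$ on the relative squared error of greedy binary expansions, and also analyzed least-squares refitting. Kundu et al. (2017) showed that each ternary residual step reduces the error.

The closest results concern a *single* point. Chen et al. (2023) showed that every vector has cosine $\Omega(1/\sqrt{\log d})$ with some ternary vector. Iterating this gives our upper bound for $b=2$, and the extension to general $b$ is routine. Zadeh and Constantinides (2026) used the harmonic vector $(i^{-1/2})_{i\le d}$ to prove converse bounds for arbitrary alphabets. For the uniform grid, their estimate shows that the first step may remove only an $O(b/\log d)$ fraction of the squared norm. We borrow the idea of spreading energy equally over many scales. A one-step bound does not limit the convergence rate, however, because later residuals may be easy. Our bounds control the whole run.

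The algorithm is an instance of matching pursuit (Mallat and Zhang 1993), and our model of inexact search is the weak greedy algorithm of Temlyakov (2000). Davis, Mallat and Avellaneda (1997) studied the normalized residual as a dynamical system. General lower bounds, such as those of Klusowski and Siegel (2023), design a dictionary for the purpose, whereas ours is fixed by the number format. Methods that re-isotropize the residual between stages (Fristrup, Pandey and Kariryaa 2026) use a different representation, and our bounds do not apply to them.

## 3 Method

We first describe the algorithm as a map on magnitudes, and then build the worst-case vector. Norms are Euclidean unless stated otherwise, and logarithms are natural.

### 3.1 Preliminaries: Greedy Multipoint Quantization

Let $b\ge2$ and $M=2^{b-1}-1$. Up to scaling, the symmetric grid of Liu et al. is $\mathcal Q=\{-M,\dots,M\}$. A *run* on $w\in\mathbb R^d$ with scales $a_1,a_2,\ldots>0$ has residuals
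$$r_0=w,\qquad r_i=r_{i-1}-a_i\,[r_{i-1}/a_i]_{\mathcal Q},$$
where $[\cdot]_{\mathcal Q}$ is nearest rounding. A step with scale $a$ sends a coordinate of magnitude $x$ to one of magnitude
$$f_a(x)=\operatorname{dist}(x,\{0,a,\dots,Ma\}).$$
We have $f_a(x)=x$ for $x\le a/2$ and $f_a(x)=x-Ma$ for $x\ge Ma$. For all $x\ge0$,
$$x-Ma\le f_a(x)\le\min\{x,\ \max(a/2,\ x-Ma)\},\tag{1}$$
$$2ax-a^2\le x^2-f_a(x)^2\le 2Max.\tag{2}$$

The *gain* $G_r(a)$ is the decrease in squared norm when the step is applied to $r$. Its maximum over $a$ is
$$g(r)=\max_{q\in\mathcal Q^d\setminus\{0\}}\frac{\langle r,q\rangle^2}{\|q\|^2}.$$
This quantity is monotone in the magnitudes of the coordinates, so it never increases along a run.

**Definition 1.** A run is *$\alpha$-greedy* if $G_{r_{i-1}}(a_i)\ge\alpha\,g(r_{i-1})$ for every $i$. It is *greedy* if $\alpha=1$.

This definition covers grid search. If $a^*$ is optimal, keeping its rounded vector shows that $G_r(\lambda a^*)\ge(1-(\lambda-1)^2)g(r)$. So a search grid with a point within relative distance $\delta$ of $a^*$ gives a $(1-\delta^2)$-greedy step.

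Our baseline is the *digit expansion with range $y$*, which uses the scales $a_i=2y(2M+1)^{-i}$. By (1), it reduces every magnitude $x\le y$ to at most $y(2M+1)^{-n}$. Taking $y=\|w\|_\infty$ gives relative error at most $\sqrt d\,(2M+1)^{-n}$.

### 3.2 A Block That Reproduces Itself

A *block* with multiplicity $m$ and state $(x,y)$ consists of $m$ coordinates of magnitude $Mx$ and $2M^2m$ coordinates of magnitude $y$. When $x\approx2y$, a scale large enough to avoid clipping the first group is too coarse for the second. The best step is a compromise.

**Lemma 1.** *Suppose $1.9y\le x\le2.1y$, and let $s=(x+2y)/3$. A step with $y\le a\le1.9y$ changes the state to $(x-a,\ a-y)$. For every $a>0$, the gain on the block is at most*
$$3M^2m\left(s^2-\min\{(a-s)^2,\ 0.09y^2\}\right),$$
*with equality at $a=s$.*

*Proof.* Note that $1.3y\le s\le1.367y$. For $y\le a\le1.9y$, the two groups round to the levels $M$ and $1$. This gives the stated update, and the gain is $3M^2m(s^2-(a-s)^2)$.

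For $a<y$, each group gains at most what it gains at $a=y$, and $s-y\ge0.3y$. For $a>1.9y$, we have $f_a(y)\ge0.9y$. The gain is then at most $M^2m(x^2+0.38y^2)\le4.79M^2my^2$, while $3(s^2-0.09y^2)\ge4.8y^2$. ∎

In particular, a greedy step sends the state $(2y,y)$ to $(2y/3,\ y/3)$. So in dimension $2M^2+1$ there is a vector whose error falls by a factor of exactly 3 per point, whatever the bit width. For $b=4$ it is $(14,1,\dots,1)\in\mathbb R^{99}$.

### 3.3 Stacking Blocks

Let $R=10^8M^2$. The vector $w^{(k)}$ consists of $k$ blocks, where block $j$ has multiplicity and state
$$m_j=R^{2(j-1)},\qquad(x_j,y_j)=(2R^{-j},R^{-j}).$$
All blocks have the same norm. The total dimension is at most $(4M^2+2)R^{2(k-1)}\le4^bR^{2(k-1)}$.

A step aimed at block $j$ leaves the later blocks unchanged, but it clips all the earlier ones. We show in Appendix A that these disturbances stay small over an infinite run.

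## 4 Theoretical Analysis

Below, $c$ and $C$ are positive constants that may change between occurrences. They are absolute except in Theorem 2.

**Theorem 1 (Worst-Case Exponent).** *Let $b\ge2$ and $d\ge4^b$.*

*(i) Every $\frac12$-greedy run on every $w\in\mathbb R^d$ satisfies*
$$\|r_n\|\le e^{-cbn/\log d}\,\|w\|\quad\text{for all }n\ge0.$$

*(ii) There is a nonzero $w\in\mathbb R^d$ on which every $(1-10^{-6})$-greedy run satisfies*
$$\|r_n\|\ge\tfrac12e^{-Cbn/\log d}\,\|w\|\quad\text{for all }n\ge0.$$

The proof is in Appendix A. For fixed $n$, grid search meets the requirement of (ii) during the first $n$ steps once $\eta$ is small enough. Hence a bound $O(e^{-cn}+\eta)$ cannot have an exponent of larger order than $b/\log d$, even if its implied constant depends on $d$ and $w$.

The next theorem concerns typical inputs. It covers the Gaussian and Laplace weight models used by Banner, Nahshan and Soudry (2019).

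**Theorem 2 (Bell-Shaped Weights).** *Fix $b\ge2$ and $\beta\ge1$. Let $w$ have i.i.d. coordinates with density proportional to $e^{-|x|^\beta}$. There are $c,C>0$, depending only on $b$ and $\beta$, such that with probability tending to 1 as $d\to\infty$, the following hold for all $\varepsilon\in[d^{-c},c]$.*

*(i) In every $\frac12$-greedy run, the first $n$ with $\|r_n\|\le\varepsilon\|w\|$ satisfies*
$$c\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon\ \le\ n\ \le\ C\log^2\tfrac1\varepsilon.$$

*(ii) A digit expansion whose range depends only on $\varepsilon$ and $\beta$ reaches this error in $\lceil2\log\frac1\varepsilon\rceil$ steps.*

The proof is in Appendix B. For each large fixed $n$, part (i) shows that the relative error exceeds $e^{-Cn/\log n}$ with probability tending to 1. No dimension-free exponential rate is therefore possible.

The greedy algorithm *with refitting* picks $q_i\in\mathcal Q^d$ attaining $g(r_{i-1})$. It then takes $r_i$ to be the component of $w$ orthogonal to $q_1,\dots,q_i$. It terminates within $d$ steps, so a lower bound must restrict $n$.

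**Theorem 3 (Refitting).** *Let $b\ge2$ and $d\ge2^{Cb}$. There is a nonzero $w\in\mathbb R^d$ on which the greedy algorithm with refitting, however ties are broken, satisfies*
$$\|r_n\|\ge e^{-Cb-Cb^2n/\log d}\,\|w\|\quad\text{for all }n\le\sqrt d/4.$$

The proof is in Appendix C. A refitted step gains at least $g(r_{i-1})$, so the proof of Theorem 1(i) still applies. For fixed $b$, the exponent in this range is again $\Theta(1/\log d)$.

Lastly, we exclude outliers by bounding the uncentered *kurtosis* $d\|w\|_4^4/\|w\|^4$ by its Gaussian value.

**Corollary 1 (Bounded Kurtosis).** *Let $b\ge2$, $d\ge2\cdot4^b$ and $n\ge1$. Over vectors in $\mathbb R^d$ of kurtosis at most 3, the worst relative error after $n$ greedy steps is*
$$\exp\!\left(-\Theta\!\left(b+\sqrt{bn}+\frac{bn}{\log d}\right)\right).$$

The proof is in Appendix D.

## 5 Conclusions

For $d\ge4^b$, the worst-case exponent of greedy multipoint quantization is $\Theta(b/\log d)$, and even Gaussian weights admit no dimension-free exponential rate. The loss comes from the greedy choice of scales, since digit expansions use the same representation. Our constants are large, and the results do not conflict with the observation of Liu et al. that two points usually suffice in practice.

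Two gaps remain. We have not determined the exact Gaussian rate between the bounds of Theorem 2(i). With refitting, our upper and lower exponents differ by a factor of order $b$.

## A. Proof of Theorem 1

### Upper bound

By (1), $f_a(x)\le x/2$ for $a\le x\le2Ma$. An interval $[u,v]$ is covered by at most $1+\log(v/u)/\log(2M)$ windows $[a,2Ma]$, and $\log(2M)\ge b/3$. So if the coordinates with magnitude in $[u,v]$ carry at least half of $\|r\|^2$, the best window gives
$$g(r)\ge\frac38\cdot\frac{b}{b+3\log(v/u)}\,\|r\|^2.\tag{3}$$
We may always take $u=\|r\|/\sqrt{2d}$ and $v=\|r\|$. Since $b\le\log d$, we get $g(r)\ge c(b/\log d)\|r\|^2$. This proves (i).

### Lower bound

We show that every $(1-10^{-6})$-greedy run on $w^{(k)}$ satisfies
$$\|r_n\|\ge\tfrac12\,4^{-n/k}\,\|w^{(k)}\|.\tag{4}$$
To deduce (ii), take the largest $k$ with $4^bR^{2(k-1)}\le d$ and pad with zeros. Then $d<R^{3k}$, so $k\ge c(\log d)/b$.

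Equal magnitudes remain equal, so every residual consists of $k$ blocks with states $(x_j,y_j)$. Put $p_j=8M\sum_{i>j}y_i$. This is an allowance for the future clipping of block $j$. We maintain the invariants
$$y_j\ge\frac R{10}\,y_{j+1}>0\qquad(j<k),\tag{5}$$
$$|x_j-2y_j|+p_j\le\frac{y_j}{10}\qquad(j\le k).\tag{6}$$
Both hold initially. Suppose they hold before a step with scale $a$. By (6), Lemma 1 applies to every block. Write
$$s_j=(x_j+2y_j)/3,\qquad g_j=3M^2m_js_j^2,\qquad g_*=\max_jg_j.$$
Gains on different blocks are nonnegative and add up. The step therefore gains at least $(1-10^{-6})g_*$.

**Step 1: The step serves one block.** Let $j$ be the largest index with $Mx_j>a/2$. It exists because the gain is positive. We say that the step *serves* block $j$. Blocks $i>j$ are unchanged, and $a<4.2My_j$.

By (2), a block $i<j$ gains at most
$$2Ma\,m_i(Mx_i+2M^2y_i)\le8.2M^3a\,m_iy_i\le\frac{2Ma}{y_i}\,g_*,$$
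where we used $g_i\ge5M^2m_iy_i^2$. By (5), $\sum_{i<j}1/y_i\le11/(Ry_j)$. Together these blocks gain at most $100M^2g_*/R=10^{-6}g_*$.

Block $j$ therefore gains at least $(1-2\cdot10^{-6})g_*$. Lemma 1 gives
$$g_j\ge(1-2\cdot10^{-6})g_*,\qquad|a-s_j|\le0.002y_j.\tag{7}$$
In particular, $1.29y_j\le a\le1.37y_j$. With primes denoting the new state,
$$0.29y_j\le y_j'\le0.37y_j,\qquad|x_j'-2y_j'|=3|a-s_j|\le y_j'/20.\tag{8}$$
For $i<j$, (5) gives $Ma\le y_i/2$. Hence $x_i'=x_i-a$ and $y_i'=y_i-Ma$.

**Step 2: Invariant (5) persists.** Subtracting the same amount from two positive terms increases the ratio of the larger to the smaller. This handles consecutive pairs before $j$. For the pair $(j-1,j)$, use $y_{j-1}'\ge y_{j-1}/2$ and $y_j'\le y_j/2$.

For the pair $(j,j+1)$, (7) and $m_{j+1}=R^2m_j$ give $s_j\ge0.99Rs_{j+1}$. So $y_j\ge0.9Ry_{j+1}$, and $y_j'\ge0.26Ry_{j+1}$. Later pairs are unchanged.

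**Step 3: Invariant (6) persists.** For block $j$, the new (5) gives $p_j'\le88My_j'/R\le y_j'/20$, which we add to (8). For $i<j$, the allowance falls by
$$p_i-p_i'\ge8M(y_j-y_j')\ge5My_j\ge3Ma.\tag{9}$$
Meanwhile $|x_i-2y_i|$ rises by at most $2Ma$, and $y_i/10$ falls by $Ma/10$. So (6) persists. For $i>j$ nothing changes.

**Step 4: Counting.** Let $z_j=y_j-p_j$, which lies in $[0.9y_j,y_j]$ by (6). A step serving an earlier block leaves $z_j$ unchanged. By (9), a step serving a later block does not decrease it. A step serving block $j$ gives $z_j'\ge0.9\cdot0.29y_j\ge z_j/4$.

If block $j$ is served $n_j$ times, then $y_j\ge0.9\cdot4^{-n_j}R^{-j}$. Since $x_j\ge1.9y_j$, the block retains at least a fraction $\frac34\,16^{-n_j}$ of its initial squared norm. The initial norms are equal and $\sum_jn_j=n$. By convexity,
$$\frac{\|r_n\|^2}{\|w^{(k)}\|^2}\ge\frac3{4k}\sum_j16^{-n_j}\ge\frac34\,16^{-n/k}.$$
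This proves (4). ∎

## B. Proof of Theorem 2

Constants in this appendix depend on $b$ and $\beta$. Put
$$T=\log(1/\varepsilon),\qquad Y=T^{1/\beta},\qquad A=8\log T,\qquad\Delta=T^{1-1/(2\beta)}.$$
By choosing $c$ small, we may assume that $T$ is large and $T/\log d$ is small. On $[0,3Y]$, the function $u\mapsto u^\beta$ has slope $O(T^{1-1/\beta})$. Changing $u$ by $O(\log T)$ therefore changes $u^\beta$ by $o(\Delta)$.

### The sample

Let $W$ have the given density. Write $\hat P$ and $\hat E$ for averages over the $d$ coordinates, and $x$ for the initial magnitude of a coordinate. The density of $|W|$ is $e^{-x^\beta}/\Gamma(1+1/\beta)\ge e^{-x^\beta}$. The inequality $(y+z)^\beta\ge y^\beta+z^\beta$ gives
$$\Pr(|W|>y)\le e^{-y^\beta},\qquad\mathbb E[W^2;|W|>y]\le e^{-y^\beta}\,\mathbb E(y+|W|)^2.$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that the empirical distribution function is uniformly within $t$ of the true one, except with probability at most $2e^{-2dt^2}$. With probability tending to 1, the following therefore hold:

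- the two distribution functions are uniformly within $d^{-1/3}$;
- all magnitudes are at most $2\log d$, by a union bound;
- the kurtosis of $w$ is at most a constant $K$, by the law of large numbers.

We work on this event, which does not depend on $\varepsilon$ or on the run. Integrating tail probabilities up to $2\log d$ shows that $\hat E[x^2;x>y]$ exceeds its expectation by at most $4d^{-1/3}\log^2d$. This is negligible compared with $e^{-(1+3^\beta)T}$. Hence
$$\hat P(y\le x\le y+s)\ge\tfrac s2\,e^{-(y+s)^\beta}\qquad(y\ge0,\ s\ge e^{-T},\ y+s\le3Y),\tag{10}$$
$$\hat E[x^2;x>y]\le T^3e^{-y^\beta}\qquad(0\le y\le3Y).\tag{11}$$

### Lower bound in (i)

Consider a $\frac12$-greedy run with $\|r_n\|\le e^{-T}\|w\|$. Let $\phi_i(x)$ be the magnitude after $i$ steps, and set
$$S_i=M(a_1+\dots+a_i),\qquad\gamma_i=g(r_i)/d.$$
A coordinate with $x\ge S_i$ has been clipped at every step, so $\phi_i(x)=x-S_i$. By (2), testing the scale $s$ gives
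$$\gamma_i\ge s^2\,\hat P(\phi_i\ge s)\qquad(s>0).\tag{12}$$
With $s=1$ and (10), this yields
$$\gamma_i\ge\tfrac12e^{-(S_i+2)^\beta}\qquad\text{whenever }S_i\le Y.\tag{13}$$
On the other hand, $\gamma_n\le\hat E\phi_n^2\le T^3e^{-2T}$ by (11). So $S_n>Y$. Let $n_0\le n$ be the first index with $S_{n_0}>Y$.

**Step 1: The scales are at most $A$.** We show by induction that for $1\le i\le n_0$,
$$a_i\le A,\qquad\phi_i(x)\le\max(A/2,\ x-S_i).\tag{14}$$
The second inequality holds at $i=0$, and by (1) it persists as long as $a_i\le A$.

Suppose that $a_i>A$ for the first time. Only coordinates with $x>S_{i-1}+A/2$ can then gain. By (11) and (13), the average gain is at most
$$T^3e^{-(S_{i-1}+A/2)^\beta}\le T^3e^{2-A/2}\,e^{-(S_{i-1}+2)^\beta}\le\frac{2e^2}{T}\,\gamma_{i-1}.$$
This is less than $\gamma_{i-1}/2$, a contradiction.

**Step 2: Clipping cannot run far ahead of the gain.** Define $\sigma_i=S_i^\beta$. We claim that
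$$\gamma_i\le e^{-\sigma_i+\Delta}\qquad(i\le n_0).\tag{15}$$
If $S_i<18MA$, this follows from $\gamma_i\le T^3$. Otherwise let $y=S_i-18MA\in[0,Y]$. It suffices to show $\gamma_i\le4T^3e^{-y^\beta}$. Suppose this fails.

Call the coordinates with $x\le y$ the *core*. Let $h_l$ be their largest magnitude after $l$ steps, or 0 if there are none. Let $i_0$ be the first index with $S_{i_0}\ge y$. By (14), $S_{i_0}\le y+MA$ and $h_{i_0}\le A/2$.

Consider a step $l$ with $i_0<l\le i$, and write $a=a_l$. Since $\gamma_{l-1}\ge\gamma_i$, (11) shows that coordinates outside the core contribute less than $\gamma_{l-1}/4$ to the average gain. So the core contributes more than $\gamma_{l-1}/4$.

This forces $h_{l-1}\ge17a/32$. Otherwise a core coordinate of magnitude $z$ gains $(2az-a^2)_+\le a^2/16$. By (12), the fraction of coordinates that gain anything is at most $4\gamma_{l-1}/a^2$. The core would then contribute at most $\gamma_{l-1}/4$.

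Now (1) gives $h_l\le\max(a/2,\ h_{l-1}-Ma)\le h_{l-1}-a/32$. Summing, we get $\sum_{i_0<l\le i}a_l\le16A$. Thus $S_i\le y+17MA$, contrary to the definition of $y$. This proves (15).

**Step 3: Every scale must be revisited.** Fix an integer $\ell\in[\Delta,T/6]$ and put $s=e^{-\ell}$. We claim that if $i<j\le n_0$ and $\sigma_j-\sigma_i>5\ell$, then
$$\sum_{i<l\le j,\ a_l<6s}a_l\ \ge\ s/M.\tag{16}$$

Consider the coordinates with $x-S_i\in[2s,3s]$. By (10), they form a fraction at least $s\,e^{-\sigma_i-\Delta}$. After step $i$ their magnitudes lie in $[2s,3s]$, and magnitudes never increase. Steps with $a_l\ge6s$ do not change them, and any other step lowers them by at most $Ma_l$.

If (16) fails, these magnitudes are still at least $s$ after step $j$. Then (12) and (15) give
$$e^{-3\ell-\sigma_i-\Delta}\le\gamma_j\le e^{-\sigma_j+\Delta}.$$
Hence $\sigma_j-\sigma_i\le3\ell+2\Delta\le5\ell$, a contradiction.

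**Step 4: Summing over scales.** We have $\sigma_0=0$ and $\sigma_{n_0}>T$. By (14), each increment of $\sigma$ up to $n_0$ is at most $\Delta\le\ell$. So the first $n_0$ steps contain $\lfloor T/(6\ell)\rfloor\ge T/(12\ell)$ disjoint stretches, on each of which $\sigma$ rises by an amount in $(5\ell,6\ell]$. Applying (16) to each stretch gives
$$\sum_{l\le n_0}a_le^{\ell}\,\mathbf 1\{a_le^\ell<6\}\ \ge\ \frac{T}{12M\ell}.$$
Now sum over the integers $\ell\in[\Delta,T/6]$. Each step $l$ contributes a geometric series of total at most $6/(1-e^{-1})<10$. Therefore
$$10n\ \ge\ \frac T{12M}\sum_{\Delta\le\ell\le T/6}\frac1\ell\ \ge\ \frac{T\log T}{48M\beta}.$$

### Upper bound in (i)

This argument applies to any $w$ of kurtosis at most $K$. Normalize so that $\|w\|^2=d$. Write $\rho=\|r_n\|/\|w\|$ and $\tau_n=\log(1/\rho^2)$.

Magnitudes never increase, so $\|r_n\|_4^4\le Kd$. The magnitudes below $\rho/2$ carry at most a quarter of $\|r_n\|^2$, and so do those above $2\sqrt K/\rho$. By (3),
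$$\tau_{n+1}-\tau_n\ge\frac{c_1b}{\tau_n+b+\log K}$$
for an absolute $c_1>0$. The square of the denominator thus rises by at least $2c_1b$ per step, and
$$\tau_n\ge\sqrt{2c_1bn}-b-\log K.\tag{17}$$
In particular, $\tau_n\ge2T$ after $O(T^2)$ steps.

### Part (ii)

Use the range $y=(3T)^{1/\beta}\le3Y$. By (11), the mean squared error after $n=\lceil2T\rceil$ steps is at most $y^23^{-2n}+T^3e^{-3T}=o(e^{-2T})$. By (10), $\hat Ex^2$ is bounded below by a positive constant. ∎

## C. Proof of Theorem 3

Implied constants in this appendix are absolute. Let $\theta=c_0/M^2$ for a small absolute $c_0>0$, and redefine $R=\lceil4M/\theta^2\rceil$. Let $k=\lfloor\log d/(6\log R)\rfloor$, which is at least 1 by the assumption on $d$. Let $N$ be the power of two in $(\sqrt d/2,\sqrt d]$.

For $1\le j\le k$, reserve a group of $NR^{2j}$ coordinates. The total is at most $2NR^{2k}\le d$. For $0\le t<N$, let $e_{j,t}$ be the unit vector on group $j$ obtained by repeating row $t$ of an $N\times N$ Hadamard matrix. These vectors are orthonormal, and the nonzero entries of $e_{j,t}$ are $\pm N^{-1/2}R^{-j}$. Set
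$$w=\sum_{j=1}^k\sum_{t=0}^{N-1}\theta^te_{j,t}.$$

Divide the run into rounds of $k$ steps, numbered from 0. We claim that round $\ell\le N-2$ selects, in some order, one vector for each $j$, proportional to
$$v_{j,\ell}=e_{j,\ell}+\sum_{i<j}\xi_i\,e_{i,t_i},\qquad t_i\in\{\ell,\ell+1\},\quad|\xi_i|\le MR^{i-j}.\tag{18}$$
Here $\xi_i$ and $t_i$ may depend on $(j,\ell)$.

Assume the claim holds before some step of round $\ell$. Let $U$ be the set of pairs $(j,t)$ already used. Let $\ell_j\in\{\ell,\ell+1\}$ be the first unused index of group $j$. At least one group has $\ell_j=\ell$.

**Step 1: The shape of the residual.** Work in the basis $(e_{j,t})$, and let $u_{j,t}$ be the coefficients of the residual. Let $\Pi$ be the coordinate projection onto $U$. Let $Z$ have columns $v_{j,t}-e_{j,t}$ for $(j,t)\in U$, and zero columns otherwise. The orthogonal projection onto the span of the selected vectors is
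$$(\Pi+Z)\,(I+\Pi Z+Z^\top\Pi+Z^\top Z)^{-1}\,(\Pi+Z)^\top.$$

In the norm $\max_{j,t}|u_{j,t}|/\theta^t$, (18) shows that $Z$ and $Z^\top$ have operator norm at most $4M/(R\theta)\le\theta$. So the inverse exists and the projection is $\Pi+O(\theta)$. Since $w$ has norm 1 in this norm,
$$u_{j,t}=\theta^t(1+O(\theta))\qquad\text{for }(j,t)\notin U.$$

Next use the norm $\|u\|_\sharp=\max_j\sum_t|u_{j,t}|$. Here $Z^\top$ has operator norm at most $4M/R\le\theta^2$, and $\|(I-\Pi)u\|_\sharp=O(\theta^\ell)$. The residual is orthogonal to the selected vectors, so $\Pi u=-Z^\top u$. It follows that $\|\Pi u\|_\sharp=O(\theta^{\ell+2})$.

Consequently, the residual on group $j$ has the signs of $e_{j,\ell_j}$, and all its magnitudes are
$$h_j(1+O(\theta)),\qquad\text{where }h_j=\theta^{\ell_j}N^{-1/2}R^{-j}.$$
Its squared norm is $\theta^{2\ell_j}(1+O(\theta))$. Moreover, $h_j/h_{j+1}\ge R\theta\ge4M/\theta$.

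**Step 2: The next selection.** Testing $a=h_j$ on a group with $\ell_j=\ell$ shows, by (2), that the best gain is at least $(1-O(\theta))\theta^{2\ell}$.

Up to sign, the selected vector $q$ is a nearest rounding of the residual at an optimal scale $a$. Let $j$ be the last group on which $q\ne0$. Then $a\le3h_j$. Every group $i<j$ is therefore clipped to level $M$. By (2), these groups together gain at most
$$\sum_{i<j}O(Ma/h_i)\,\theta^{2\ell}=O(\theta)\,\theta^{2\ell}.$$

So group $j$ gains at least $(1-O(\theta))\theta^{2\ell}$. This forces $\ell_j=\ell$, and the rounding error on group $j$ has squared norm $O(\theta)\theta^{2\ell}$. Some entry therefore has rounding error $O(\sqrt\theta)h_j$. Its rounded magnitude $\lambda a$, with $1\le\lambda\le M$, is within $O(\sqrt\theta)h_j$ of every magnitude in the group.

In particular $a\ge h_j/(2M)$. For small $c_0$, the distance $O(\sqrt\theta)h_j$ is less than $a/2$, so the whole group rounds to level $\lambda$. Thus $q$ is proportional to a vector of the form (18), with $\xi_i=(M/\lambda)R^{i-j}$ and $t_i=\ell_i$. This proves the claim.

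**Step 3: The error.** For $n\le\sqrt d/4$, put $\ell=\lceil n/k\rceil\le N-2$. The first $n$ selected vectors involve only the $e_{j,t}$ with $t\le\ell$. Hence $\|r_n\|\ge\theta^{\ell+1}\sqrt k$, while $\|w\|\le2\sqrt k$. The theorem follows from $\log(1/\theta)=O(b)$ and $k\ge c(\log d)/b$. ∎

## D. Proof of Corollary 1

**Upper bound.** Normalize so that $\|w\|^2=d$, and test $a=M^{-1/2}$ in the first step. By (1) and the inequality $(x-v)_+\le x^2/(4v)$,
$$f_a(x)^2\le\frac1{4M}+\frac{x^4}{16M}.$$
The mean squared error is thus at most $7/(16M)$. In the notation of (17), $\tau_n\ge\log(2M)\ge b/3$ for all $n\ge1$. Combining this with (17) gives $\tau_n\ge c\sqrt{bn}$. Theorem 1(i) gives $\tau_n\ge cbn/\log d$. Averaging the three bounds proves the upper estimate.

**Lower bound.** Let $k_0$ be the largest integer with $4^bR^{2(k_0-1)}\le d/2$, where $R=10^8M^2$. Then $k_0\ge\max\{1,\ c(\log d)/b\}$.

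For $1\le k\le k_0$, scale $w^{(k)}$ to a vector $v$ with $\|v\|_\infty=1$. Its dimension $D$ is at most $\min\{d/2,\ e^{Cbk}\}$. Let $u\in\mathbb R^d$ consist of $\lfloor d/(2D)\rfloor$ copies of $(v,-v)$, padded with zeros. Then $u$ has mean zero and $\|u\|^2\ge d/(2D)$. Put
$$w=\mathbf 1+\delta u,\qquad\delta=\frac1{10M}.$$
The kurtosis of $w$ is at most $1.21$.

The scale $a=1$ leaves the residual $\delta u$. An optimal first step therefore leaves some coordinate with error at most $\delta$. So one of its levels $\lambda a$, with $1\le\lambda\le M$, is within $2\delta$ of 1, which gives $a\ge8\delta$. Every coordinate is then within $3\delta<a/2$ of that level and rounds to it. Optimality forces $\lambda a$ to equal the mean of $w$, which is 1. Hence $r_1=\delta u$.

Replication, sign changes and zero padding do not change the greedy scales. By (4),
$$\frac{\|r_n\|}{\|w\|}\ge\frac{\delta}{1.1\sqrt{2D}}\cdot\frac12\,4^{-n/k}\ge e^{-C(bk+n/k)}.$$
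Taking $k=\min\{\lceil\sqrt{n/b}\,\rceil,\ k_0\}$ completes the proof. ∎
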